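# Exact string comparison with few block moves: almost linear time without long tandem repeats

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *maximum common characters in blocks* (MCCB) when solutions have few blocks. Let $n$ be the total length of two strings, and $e$ the largest exponent of a power $u^e$ occurring in both. We give a deterministic algorithm with running time $2^{O(p^2\log p)}e^p\,n^{1+o(1)}$ for two problems. The first is to find at most $p$ non-overlapping common substrings of maximum total length, with no lower bound on their lengths. The second is to decide whether $L$ characters can be covered by blocks of length at least $k$, where $p=\lceil L/k\rceil$. For fixed $p$ and $e=n^{o(1)}$ the time is almost linear. For unrestricted $e$ both problems are W[1]-hard on binary strings, and under the exponential time hypothesis the factor $e^p$ cannot be replaced by $e^{o(p/\log p)}$. Imposing both a budget of $p$ blocks and a minimum length $k\ge2$ is W[1]-hard even for $e=1$, over an unbounded alphabet.

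*Keywords:* Approximate string matching; Block moves; Common string partition; Integer programming; Parameterized complexity

## 1. Introduction

Two records that describe the same object often contain the same material in a different order, together with material that has no counterpart. The similarity measure Carla (Mergen and Heuser, 2005) counts the characters that can be matched in sufficiently long blocks, in any order. Ritt et al. (2009) named the underlying problem MCCB, proved it NP-complete, and solved short instances by integer linear programming.

Their motivating examples need only a few blocks. It is natural to ask whether this makes exact comparison possible for long strings, since trying all placements of $p$ blocks takes time $n^{O(p)}$. We show that the answer depends on the tandem repeats that the strings share.

The *points* of a string $x$ are the integers $0,\dots,|x|$. The interval $[a,b]$ has length $b-a$ and spells the word $x[a,b]$ formed by letters $a+1,\dots,b$. Two intervals *meet* if they share a point and *overlap* if they share a letter. A *block* is a pair of intervals, one in $s$ and one in $t$, that spell the same nonempty word. These intervals are its *sides*. A *tiling* is a set of blocks whose sides do not overlap, and its *value* is their total length. We consider the following problem.

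**Instance** Strings $s,t$ of total length $n$, a minimum length $k\ge1$ and a budget $p$.

**Solution** A tiling with at most $p$ blocks, each of length at least $k$.

**Objective** Maximize the value. The optimum is denoted by $L(k,p)$.

MCCB is the case $p=\infty$. We assume that $s$ and $t$ share a letter, and let $e$ be the largest integer such that $u^e$ occurs in both for some nonempty word $u$. This number can be small even when letters and long substrings are repeated many times. For example, if one string is uniformly random over at least two letters, then $e=O(\log n)$ with high probability.

Table 1 lists our results. The algorithm makes no assumption on the alphabet size or on the amount of unmatched material.

**Table 1.** Complexity with parameter $p$. Here $f(p)=2^{O(p^2\log p)}$.

| Question | Running time | W[1]-hard for |
|---|---|---|
| $L(1,p)\ge L$? | $f(p)\,e^p\,n^{1+o(1)}$ | binary strings, unrestricted $e$ |
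| $L(k,\infty)\ge L$? with $p=\lceil L/k\rceil$ | $f(p)\,e^p\,n^{1+o(1)}$ | binary strings, unrestricted $e$ |
| $L(k,p)\ge L$? with fixed $k\ge2$ | the same, but with additive error $p(k-1)$ | $e=1$, unbounded alphabet |

## 2. Related work

Tichy (1984) gives a polynomial algorithm for block moves in which material may be reused. Lopresti and Tomkins (1997) prove NP-completeness for several models with disjoint blocks. If blocks are replaced by arbitrary pairs of intervals, finding $p$ disjoint ones is W[1]-hard even for equal lengths (Jiang, 2010). If blocks must appear in the same order in both strings, Banerjee et al. (2024) obtain strongly subquadratic time for fixed $p$. We do not treat that ordered problem.

The closest results concern *minimum common string partition* (MCSP), where $p$ blocks must cover both strings completely. Damaschke (2008) proved it fixed-parameter tractable in $p$ and the repetition number. Bulteau and Komusiewicz (2014) removed the second parameter, obtaining time $p^{21p^2}n^{O(1)}$. From these papers we take the idea of discovering blocks from longest to shortest and aligning short pieces inside them. In MCSP, whatever the long blocks leave uncovered is short, and this confines the remaining blocks. In our problem the uncovered part is arbitrary, and a block may have polynomially many relevant locations.

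Bulteau et al. (2013) study *unbalanced* MCSP, where no letter may be left uncovered in both strings. They solve it in time $O(d^{2p}pn)$ if every letter occurs at most $d$ times. Their exchange argument and their alternating paths are precursors of Proposition 1. Our algorithm solves this problem with $e\le d$ as the second parameter, whereas $d=\Omega(n)$ over a fixed alphabet. We also show that, unlike balanced MCSP, it is W[1]-hard in $p$ alone.

We use the reduction of monotone integer programs to minimum cuts (Hochbaum and Naor, 1994), nested parametric cuts (Gallo et al., 1989), color coding (Alon et al., 1995) and a deterministic form of random separation (Cai et al., 2006).

Section 3 proves the lower bounds. Section 4 reduces the comparison to a short list of integer programs, and Section 5 solves them.

## 3. W[1]-hardness of MCCB

We reduce from *edge labeling*. An instance is a bipartite graph $H$ with parts $U,V$, with $m$ edges and degrees between one and three. Each vertex has a nonempty table of allowed labelings of its incident edges by $\{0,\dots,N-1\}$. The question is whether some labeling is allowed at every vertex.

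Partitioned subgraph isomorphism with $m$ pattern edges and $N$ host vertices is W[1]-hard. It has no $f(m)N^{o(m/\log m)}$ algorithm under the exponential time hypothesis (ETH) (Marx, 2010). The same holds for edge labeling. To see this, replace each pattern vertex by a path of equality tables and each pattern edge by a vertex carrying the adjacency table. Then subdivide every edge by an equality table.

**Theorem 1.** *On binary strings, the following problems are W[1]-hard with parameter $p$ and have no $f(p)n^{o(p/\log p)}$ algorithm under ETH:*

*(a) deciding whether $L(1,p)\ge L$;*

*(b) deciding whether $L(k,\infty)\ge L$, where $p=\lceil L/k\rceil$.*

*They remain W[1]-hard when $e\le n^\varepsilon$, for any fixed $\varepsilon>0$. Unbalanced MCSP over an unrestricted alphabet is also W[1]-hard.*

**Proof.** We first construct a circulation problem in which each arc has a list of allowed flows. Take a proper edge coloring $c$ of $H$ with colors $0,1,2$. Direct the edges from $U$ to $V$, and add a root with arcs to $U$ and from $V$. An edge $f$ of $H$ may carry $\ell N^{c(f)}$ for any label $\ell$. The arc between the root and $w$ may carry $\sum_{f\ni w}\ell_fN^{c(f)}$ for any row $(\ell_f)$ of the table of $w$. By uniqueness of expansions in base $N$, a circulation exists exactly when an allowed labeling does.

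Let $q=O(m)$ be the number of arcs, and put $p=3q$, $g=2p+1$ and $T=gN^3$. Multiply all listed values by $g$, so that they lie in $[0,T]$. The string $s$ contains, for each arc $f=(v,w)$, the gadget
$$a_v^{16T}\,b_f^{\,g}\,a_w^{16T}.$$
The string $t$ contains

- the word $a_v^{5T+y}\,b_f^{\,g}\,a_w^{5T-y}$ for each arc $f=(v,w)$ and each $y$ in its list;
- the long run $a_w^{11T\deg(w)}$ for each node $w$ of the network.

The words of each string are separated by a letter absent from the other string. Let $L_0=q(32T+g)$ and $k_0=10T$.

Given a circulation, match the middle of each gadget with the word for its flow $y$. The remainders have lengths $11T-y$ and $11T+y$, and by conservation they fill the long runs exactly. This gives $p$ blocks of length at least $k_0$ and value $L_0$.

Conversely, suppose that at most $p$ blocks miss fewer than $g$ gadget letters. Each gadget needs a block containing a letter $b_f$. Such a block covers at most $6T$ letters of either adjacent run, so each run needs another block. Hence every gadget has exactly three blocks.

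For some $y_f$ in the list, the middle block covers at most $5T+y_f$ letters of the first run and at most $5T-y_f$ of the second. The outer blocks are longer than $10T-g>6T$, so they are matched into long runs. The length of the long run of $w$ now shows that inflow minus outflow at $w$ is less than $g$. This difference is a multiple of $g$, so it is at most zero. The differences sum to zero over all nodes, and therefore $(y_f)$ is a circulation.

To obtain binary strings, number the letters with equally many bits. Encode each letter by $110$ followed by its bits, with a $0$ after every bit. Let $\omega$ be the codeword length. The word $11$ occurs only at the start of a codeword. Thus trimming a binary block to whole codewords loses fewer than $2\omega$ bits and leaves a block of the original strings, or nothing.

Take $L=\omega L_0$. A binary tiling of value at least $L$ with at most $p$ blocks gives an original tiling that misses at most $2p<g$ gadget letters. This proves (a). For (b), take $k=\omega k_0$, so that $L/k\le4q$. Trimmed blocks have length at least $k_0-2$, and at most three of them fit in a gadget. The bound of $3q$ blocks therefore holds automatically.

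Padding $s$ with separators achieves $e\le|t|\le n^\varepsilon$. For unbalanced MCSP, use the unencoded strings and append to $t$ enough isolated copies of every gadget letter. All gadgets must then be covered, and the argument is unchanged. □

**Theorem 2.** *For every fixed $k\ge2$, deciding whether $L(k,p)\ge L$ over an unbounded alphabet is W[1]-hard with parameter $p$, even when $e=1$.*

**Proof.** For each edge $f=uv$ with $u\in U$, introduce a letter $c_f$, words $Y_{fu}$ and $Y_{fv}$, and a word $P_{f\ell}$ for each label $\ell$. Each of these words consists of $k$ new letters. A row $(\ell_f)$ of the table of $w$ gives a *record*. This is the concatenation of the *segments* $P_{f\ell_f}c_fY_{fw}$, in a fixed order of the edges at $w$. Let $X_w$ list all records of $w$, with a spacer of $k$ new letters before, between and after them.

Both strings contain every $X_w$. For each edge, $s$ also contains the short words $Y_{fu}$ and $c_fY_{fv}$, while $t$ contains $c_fY_{fu}$ and $Y_{fv}$. Words are separated as before. We ask whether $p=6m+2|V(H)|$ blocks cover all letters except the separators. Spacer letters are unique and the letters of a record are distinct, so $e=1$.

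Given an allowed labeling, select its record in each $X_w$. Match the parts before and after that record with their copies. Cut the selected segments of each edge as follows, with subscripts abbreviated:
$$s:\quad P\mid cY_u,\quad Pc\mid Y_v;\qquad\qquad t:\quad Pc\mid Y_u,\quad P\mid cY_v.$$
Together with the short words, the parts form six blocks per edge, as required.

Conversely, consider such a tiling and fix $f=uv$. Every short word is a single side, since its length is less than $2k$. Consider the blocks that start with $c_f$ followed by the first letter of $Y_{fu}$. All their $s$-sides lie in $X_u$, and all but exactly one of their $t$-sides do.

Hence, among the blocks ending with a word $P_{f\ell}$, more $s$-sides than $t$-sides lie in $X_u$. One such block $A_f$ has its $s$-side in $X_u$ and its $t$-side in $X_v$. It spells exactly $P_{f\ell}$, because the preceding letters differ. The first letter of $P_{f\ell}$ occurs equally often in both copies of $X_u$. So another block starts at this letter and has its $s$-side in $X_v$ and its $t$-side in $X_u$.

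These two blocks and the four short words give cuts at the start, in the interior and at the end of some segments of $f$. This holds in both copies of both $X_u$ and $X_v$. For a vertex of degree $d$, each copy thus has cuts of $2d+1$ types, corresponding to the $d+1$ segment boundaries and the $d$ segment interiors of a record. Since
$$\sum_w(2\deg(w)+2)+2m=p,$$
each copy has exactly one cut of each type.

In the $s$-copy of $X_u$, the blocks $A_f$ and $c_fY_{fu}$ show that the three cuts belonging to $f$ lie in one record. Consecutive segments share a type, so all cuts of this copy lie in one record. The same holds for the $t$-copy of $X_v$. The labels of the blocks $A_f$ are therefore allowed at every vertex. □

## 4. An integer program

To *guess* will mean to try all possibilities. We follow a branch whose guesses are correct for a tiling $M$ that the algorithm does not know. The analysis sometimes moves blocks of $M$, but never changes their lengths. Outputs on all branches are checked.

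### 4.1. Input representation

Two occurrences, in the same string, of a common substring of length $h$ start more than $h/(e+1)$ apart. Otherwise their distance would be a period of that substring, which would then contain an $(e+1)$th power. We call this the *spacing property*.

Let $M=\{B_1,\dots,B_m\}$, with $m\le p$ and lengths $\lambda_1\ge\dots\ge\lambda_m$. The *left end* of a block is the pair of left endpoints of its sides, and the *right end* is defined likewise. We view an end as an edge between a point of $s$ and a point of $t$. Let $G_i$ be the multigraph formed by the ends of $B_1,\dots,B_{i-1}$. A point belongs to at most one left end and one right end. The components of $G_i$ are therefore paths and cycles in which the two kinds alternate.

An end in $G_i$ is *pinned* if its block has length at most $2p\lambda_i$, or cannot be extended at that end by $\lambda_i$ matching letters. Other blocks are ignored in this extension. A sequence of lengths is *admissible* if, for every tiling with those lengths and every $i$, each component of $G_i$ has a pinned end. In particular, any sequence with all lengths in $[k,2k)$ is admissible.

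**Proposition 1.** *Some tiling with at most $p$ blocks and value $L(1,p)$ has admissible lengths.*

**Proof.** Among the optimal tilings, minimize first the number of blocks and then $\Phi=\sum_j\ln\lambda_j$. These conditions depend only on the lengths. Suppose that, for a tiling with these lengths, a component $C$ of $G_i$ has no pinned end. Write $\lambda=\lambda_i$, and call $B_i,\dots,B_m$ *short*.

All points of $C$ have the same $\lambda$ letters on their left and the same $\lambda$ letters on their right. Shifting all ends of $C$ by $\delta$, where $|\delta|\le\lambda$, therefore turns blocks into blocks. It changes the length of each block $A$ by $\eta_A\delta$, with $\eta_A\in\{-1,0,1\}$. Overlaps can arise only at terminal points of $C$, where a side advances or withdraws. The letter just beyond a terminal point is either uncovered or an extreme letter of a side of a short block.

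Suppose that $C$ has an even number of edges. Then $\sum_A\eta_A=0$. Some $\eta_A$ is nonzero, since otherwise the leftmost and rightmost points of $C$ in the two strings would be four terminal points.

We can shift $C$ in either direction. For a cycle, shift by one. For a path, the terminal points lie in the same string, and one side advances while the other withdraws. If the letter ahead is uncovered, shift by one. Otherwise shift by the length of the short block ahead, and move its side to the letters released at the other terminal point. These spell the same word.

The value is unchanged. By strict concavity, the change in $\Phi$ is less than $\delta\sum_A\eta_A/|A|$. This bound is at most zero for one of the directions, a contradiction.

Suppose that $C$ is a path with an odd number of edges. It has one terminal point in each string, and by symmetry both belong to right ends. Shifting by $\delta>0$ gains $\delta$ letters. If the letters after both terminal points are uncovered, this contradicts optimality. There are two other cases.

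- Only one short block $B$ covers one or both of these letters. Take $\delta=1$ and delete the first letter of $B$.
- Two short blocks $B',B$ cover them, with $|B'|\le|B|$. Take $\delta=|B'|$ and delete the first $\delta$ letters of $B$. Move the obstructing side of $B'$ to the letters that $B$ releases in that string.

The value is unchanged in both cases. Either $B$ disappears, or $\Phi$ changes by at most $-\delta/\lambda+p\delta/(2p\lambda)<0$. Both outcomes are contradictions. □

### 4.2. Describing the blocks

From now on $M$ has admissible lengths, all at least $k$. We guess $m$ and the powers of two $\mu_i$ with $\mu_i/2<\lambda_i\le\mu_i$. Step $i$ will find a description of $B_i$.

The idea is that a block with many possible locations supplies spare copies of its two halves. Later blocks that spell parts of those halves can use the spare copies.

For $x\in\{s,t\}$ we keep a list of words $\mathcal W_x$, initially empty. Step $i$ adds at most two words, each of length at most $\mu_i$. A word, or an interval spelling it, is *$x$-rich* if it is empty or a substring of a word in $\mathcal W_x$. It is *rich* if it is $s$-rich or $t$-rich.

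Every unprocessed block $B_j$ has a *reserve* $Q_j$. It consists of one occurrence in $x$ of each word of $\mathcal W_x$, for both strings $x$. Every processed block $B_j$ has one of three descriptions.

- **Located.** We know a block of length at most $2\mu_j$ that extends $B_j$, called its *window*. Both sides of $B_j$ are called *fixed*.
- **Stored.** One side lies in an interval of $Q_j$. The other is called *fixed* and is covered by at most two known rich intervals, its *zones*.
- **Floating.** One side is called *fixed* and is covered by two zones. We know a list of blocks, the *options*, with lengths in $[\mu_j/4,2\mu_j]$. One of them, the *true* option, extends $B_j$. In the string of the fixed side, option $o$ has side $[\alpha_j(o),\beta_j(o)]$, where $\alpha_j$ and $\beta_j$ are strictly increasing. Its other side is called a *cell*.

The endpoints of a fixed side need not be known. The cells of a floating block $B_j$ lie in one string $x$, do not meet each other, and satisfy:

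- (F1) No cell was rich at the start of step $j$.
- (F2) After step $j$, each cell is the union of two known $x$-rich intervals, its *halves*.
- (F3) No cell meets a fixed side of an earlier block.

The reserves of located and floating blocks are discarded. We maintain that no two reserve intervals meet, and that none meets a side of $M$, except for the side stored in it.

At the start of step $i$, call an interval *obstructed* if it meets a reserve interval, a true cell, or a side of a block $B_j$ with $j>i$. An unobstructed interval that meets no fixed side can meet no side of $M$ other than those of $B_i$. Put $K=30p^2$.

**Proposition 2.** *Consider intervals of a string $x$ that do not meet each other, have length at least $\mu_i/4$, and are not $x$-rich. At most $14p^2$ of them are obstructed.*

**Proof.** In $x$ there are at most $2p^2$ reserve intervals and $2p$ halves of true cells. Each is $x$-rich, so it contains none of the given intervals and meets at most two. A side of a later block has length at most $\mu_i$ and meets at most six. The total is at most $4p^2+4p+6p$. □

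The endpoints of window sides, zones and reserve intervals are called *marks*. A cell of $B_j$ is *exposed* if it is within distance $2\mu_j$ of a mark. There are $O(p^2)$ marks, so each floating block has $O(p^2)$ exposed cells.

At the start of step $i$ we compute a set $\Lambda$ of points and a family $\mathcal Z$ of rich intervals. Initially $\Lambda$ consists of the marks, and $\mathcal Z$ of the zones and the halves of exposed cells. Each side $S$ of a window has a translation onto the other side. Repeat the following $2p$ times: for every such $S$, add to $\Lambda$ the translates of $\Lambda\cap S$, and add to $\mathcal Z$ the translates of all nonempty $Z\cap S$ with $Z\in\mathcal Z$. Finally add to $\Lambda$ the endpoints of both strings and of all members of $\mathcal Z$.

Both sets have size $p^{O(p)}$. Put $D=8p\mu_i$.

**Proposition 3.** *Every endpoint $v$ of a fixed side lies in a member of $\mathcal Z$ or within distance $D$ of $\Lambda$.*

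**Proof.** This is immediate unless $v$ belongs to a located block. In that case, let $C$ be the set of points reachable from $v$ in $G_i$ through ends of located blocks.

Suppose that some $w\in C$ is an endpoint of a side of a processed block $A$ that is not located. If this side is fixed, then $w$ lies in a zone. The side cannot be stored in a reserve, because $w$ also lies on a located block $A'$. In the remaining case, $w$ lies in the true cell of $A$. By (F3), $A'$ was processed after $A$, so the bound on the length of its window makes that cell exposed.

Thus $w$ lies in an initial member of $\mathcal Z$. Translating along the path from $w$ to $v$, which has at most $2p$ edges, gives a member containing $v$.

If there is no such $w$, then $C$ is a whole component and has a pinned end. This end is within $D$ of the corresponding end of its window. Indeed, either it cannot be extended by $\lambda_i$, or the window has length less than $8p\lambda_i$.

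Now follow the path from this end to $v$. Suppose that the current point is within $D$ of a point $y\in\Lambda$. If $y$ lies in the next window side, translate both points. Otherwise an endpoint of that side lies between them, and we translate that endpoint instead of $y$. The distance bound is preserved. □

We now describe step $i$. Write $\mu=\mu_i$ and $h=\lceil\mu/4\rceil$, and let $u$ be the word spelled by $B_i$. The algorithm guesses which case applies at each stage.

**Stage 1: classify the sides.** For each $x$ such that $u$ is $x$-rich, move the $x$-side of $B_i$ into $Q_i$ and call it *reserved*. Any other side is *near* if it is within distance $D+2\mu$ of $\Lambda$.

A side that is neither reserved nor near lies between consecutive points $y<y'$ of $\Lambda$, which we guess. If $[y,y']$ lies in a member of $\mathcal Z$, then $u$ is rich, so the other side is reserved. We declare $B_i$ stored, with zone $[y,y']$, and end the step.

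Otherwise no member of $\mathcal Z$ contains a point strictly between $y$ and $y'$. By Proposition 3, the interval
$$E=[y+D+1,\;y'-D-1]$$
contains no endpoint of a fixed side. It contains the side of $B_i$, with a margin of at least $\mu$ in both directions. Hence $E$ meets no fixed side. We call this side of $B_i$ *open*, with range $E$.

**Stage 2: obtain a near side.** Skip this stage if a side is already near. A *candidate* is a block with length in $(\mu/2,\mu]$ that satisfies the following for each string $x$. If the $x$-side of $B_i$ is reserved, the candidate's $x$-side lies in an interval of $Q_i$. If it is open, the candidate's $x$-side lies in its range and is not $x$-rich; we call this side open too. The block $B_i$ is a candidate.

Choose up to $K$ candidates greedily. Each is a longest candidate whose open sides meet no open side of an earlier choice. If no side is open, choices may repeat.

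If an open side of $B_i$ meets a side of a chosen candidate, add the endpoints of the chosen candidates to $\Lambda$ and regard that side as near.

Otherwise $B_i$ was eligible in every round. There are then $K$ choices, all of length at least $\lambda_i$. By Proposition 2, one of them has no obstructed open side. Guess it and replace $B_i$ by its first $\lambda_i$ letters. Declare $B_i$ located, with this candidate as window, and end the step.

**Stage 3: guess a core.** By symmetry, assume that the $s$-side is near. Since $\lambda_i\ge2h-1$, it contains an interval $[z,z+h]$ with $z$ divisible by $h$. Guess this *core* among $O(p)|\Lambda|$ possibilities. The *extension* of an occurrence of the core in $t$ is the longest block that matches the core to that occurrence and has its $s$-side inside $[z-\mu,z+\mu]$.

If the $t$-side is reserved, declare $B_i$ stored. Its zones are the longest $t$-rich intervals of $s$ ending and starting at $z$.

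If the $t$-side is near, guess the occurrence to which $B_i$ matches the core. The spacing property leaves $O(pe)|\Lambda|$ possibilities. Declare $B_i$ located, with the extension as window.

**Stage 4: list the options.** In the remaining case the $t$-side is open, and $u$ is not rich. Take as options all extensions whose $t$-side lies in $E$ and is not rich. One of them extends $B_i$. Keep every $8(e+1)$th option, in the order of the core occurrences, guessing the residue of the true one. By the spacing property, the remaining cells do not meet.

An option *beats* another if its $s$-side contains that of the other, with ties broken by position. If an unobstructed option beats the true one, move the $t$-side of $B_i$ into a maximal such option, which becomes the true one.

Now every option that beats the true one is obstructed. By Proposition 2, its *depth*, the length of a longest chain above it, is less than $K$. Guess this depth and keep only the options of that depth. They are incomparable, so they can be numbered $1,\dots,J$ with $\alpha_i$ and $\beta_i$ strictly increasing.

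If the true option is among the first $K$ or the last $K$, guess it and declare $B_i$ located. Otherwise add the words
$$s[\alpha_i(K),z]\qquad\text{and}\qquad s[z,\beta_i(J-K+1)]$$
to $\mathcal W_t$. The first occurs in each of the first $K$ cells, and the second in each of the last $K$. Guess $p$ unobstructed cells in each of these two groups. Use them to add one occurrence of each word to the reserve of every later block.

Delete these $2K$ options and declare $B_i$ floating, with the two displayed intervals as zones. The zones cover the $s$-side of every remaining option. Splitting the cells at the points matched to $z$ gives (F2). Conditions (F1) and (F3) hold by the choice of options. This completes the step.

A step makes $p^{O(p)}e$ guesses. The factor $e$ arises in Stage 3 or Stage 4, but not in both. The work on a branch is $p^{O(p)}n\log n$. Richness and longest candidates are obtained from matching statistics in suffix trees. Only the longest match at each starting point needs a richness test, since extensions of a word that is not $x$-rich are not $x$-rich. Options are obtained from longest common extension queries, and depths from a longest chain computation in the plane.

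### 4.3. Formulation

After the last step, we separate the cells from the rest of the instance.

**Proposition 4.** *Let $B_j$ be floating. Its unexposed cells meet no fixed side and no reserve interval. At most $10p$ of its cells meet true cells of other blocks.*

**Proof.** Earlier fixed sides are excluded by (F3). Later ones are covered by zones or by window sides of length at most $2\mu_j$. An unexposed cell cannot meet such a window side.

If it meets a zone or a reserve interval, it lies inside that interval, which is longer than $2\mu_j$. That interval is rich because of a word added before step $j$, since words added from step $j$ onward have length at most $\mu_j$. This contradicts (F1).

A later true cell has length at most $2\mu_j$ and meets at most ten cells of $B_j$. An earlier one has two halves that were already rich before step $j$. By (F1), each half meets at most two cells of $B_j$. □

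For each floating block, some modulus of size $O(p\log n)$ separates the index of its true option from the indices of its other options whose cells meet true cells. This holds because the product of the relevant differences is $n^{O(p)}$, whereas $\operatorname{lcm}(1,\dots,q)\ge2^{q-1}$. Guess the modulus and the true residue, and delete the options with other residues. True cells now meet only true cells.

Consider the connected components of the graph in which cells are adjacent when they meet. Guess how the components of true cells partition the floating blocks. If the component of a class has an exposed cell, guess that component. Declare its blocks located, with their true options as windows. The marks are not updated.

For every other class, keep the components that consist of exactly one cell of each member and have no exposed cell. Call them *pieces*, delete all other options, and renumber the options in order.

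A floating block now has at most one option in each piece. By Proposition 4, pieces meet no reserve interval and no previously fixed side. The newly fixed sides lie in other components, so they meet no piece either.

Guess the order of the sides of $M$ in each string. Let the integer variables $a_j,b_j$ be the endpoints of the fixed side of $B_j$. For a located block they refer to its $s$-side and range over its window; its $t$-side is a known translate. A floating block also has a variable $o_j$ for its option, and its other side is translated by a known amount $d_j(o_j)$.

Let $\varphi(a)$ be the largest $b\ge a$ such that $[a,b]$ overlaps no piece and no reserve interval. For a stored block, let $\psi_j(a)$ be the largest $b\ge a$ such that the word spelled by $[a,b]$ occurs within an interval of $Q_j$ in the other string. Both functions are nondecreasing. The program is:

$$\text{Maximize}\quad\sum_j(b_j-a_j)$$

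subject to

$$a_j+k\le b_j\qquad\text{for every block},\tag{1}$$

$$b\le a'\qquad\text{for consecutive fixed sides }[a,b],[a',b']\text{ of a string},\tag{2}$$

$$b\le\varphi(a)\qquad\text{for every fixed side }[a,b],\tag{3}$$

$$b_j\le\psi_j(a_j)\qquad\text{for every stored block},\tag{4}$$

$$\alpha_j(o_j)\le a_j,\quad b_j\le\beta_j(o_j)\qquad\text{for every floating block},\tag{5}$$

$$b_j+d_j(o_j)\le a_{j'}+d_{j'}(o_{j'})\qquad\text{if }o_j,o_{j'}\text{ lie in the same piece and }j\text{ precedes }j'.\tag{6}$$

In (6), precedence refers to the guessed order in the string containing the piece.

The tiling $M$ is feasible. Conversely, every feasible solution gives a tiling with lengths at least $k$. Constraints (2) and (3) keep each fixed side from overlapping any other side. Constraint (4) places each stored side in its own reserve. Constraints (5) and (6) place the remaining sides in the pieces without overlap.

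## 5. Solving the formulation

Call a program *monotone* if its variables range over finite sets of integers, its objective is linear, and each constraint has the form $f(v)\le f'(v')$ with $f,f'$ nondecreasing. The coordinatewise minimum and maximum of two feasible solutions are then feasible. Their values have the same sum as the values of the original two.

Constraints (1)–(5) are monotone. Constraint (6) need not be, since it is conditional and different blocks may order the pieces differently. We need two propositions.

**Proposition 5.** *Consider a monotone program with $p^{O(1)}$ variables and constraints, domains in $[0,n]$, tabulated constraint functions and objective coefficients in $\{-1,0,1\}$. For any variable $v$, the optima under $v=c$, for all values $c$, can be computed in total time $p^{O(1)}n^{1+o(1)}$.*

**Proof.** We use the closure network of Hochbaum and Naor (1994). It has a node for each statement "$w\ge c$", where $w$ is a variable and $c$ is in its domain. Nodes on the source side of a cut represent true statements. Domain conditions and constraints become implications, represented by arcs of sufficiently large polynomial capacity. Terminal arcs encode the objective. A cut avoiding the large arcs represents a feasible solution, and its capacity is a constant minus the value. The network has size $p^{O(1)}n$.

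Fixing $v=c$ prescribes the side of every node of $v$. Compute a minimum cut for a median value $c$, with source side $S$. If $S'$ is a source side for some $c'<c$, then $S\cap S'$ is one for $c'$ and $S\cup S'$ is one for $c$. By submodularity, $S\cap S'$ has capacity at most that of $S'$.

For smaller values we may therefore contract the complement of $S$ into the sink. Symmetrically, for larger values we may contract $S$ into the source. Recurse on both halves, merging parallel terminal arcs. The networks at each of the $O(\log n)$ levels have total size $p^{O(1)}n$.

A minimum cut in a network of size $N$ with polynomially bounded integer capacities can be found deterministically in time $N^{1+o(1)}$ (van den Brand et al., 2023). The bound follows. □

We also use perfect hash families (Naor et al., 1995). For a set of at most $n$ elements, one can construct $2^{O(r)}\log n$ maps into $\{1,\dots,r\}$ such that every $r$-element subset is mapped injectively by one of them. The construction takes time $2^{O(r)}n\log n$.

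**Proposition 6.** *If program (1)–(6) has a solution of value at least $L$, one can be found in time $2^{O(p^2\log p)}(\log n)^{O(p)}n^{1+o(1)}$.*

**Proof.** Without floating blocks the program is monotone, and one minimum cut suffices. Otherwise let $X$ be a solution of value at least $L$ that uses as many pieces as possible.

Guess a coloring from a perfect hash family that is injective on the pieces used by $X$. Guess the color used by each floating block, and allow that block only pieces of this color. Blocks of the same color share their piece in $X$.

*Making endpoints determine options.* Suppose that block $j$ shares its piece in $X$. In the numbering before the restriction by colors, the options containing $[a_j,b_j]$ run from
$$F_j(b_j)=\min\{o:\beta_j(o)\ge b_j\}\quad\text{to}\quad F'_j(a_j)=\max\{o:\alpha_j(o)\le a_j\}.$$
All their pieces are used by $X$, since otherwise we could move $j$ and use an additional piece. There are thus at most $p$ such options. Guess the offsets $\sigma_j,\sigma'_j\in[0,p)$ for which $X$ satisfies
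$$o_j=F_j(b_j)+\sigma_j=F'_j(a_j)-\sigma'_j,\tag{7}$$
and add these monotone constraints. Each of $a_j,b_j$ now determines $o_j$. For either variable, the ranges belonging to different options are disjoint and appear in the order of the options.

*Groups.* A *grouping* $\Gamma$ partitions the floating blocks into groups, each of one color. It gives each group a set of allowed pieces that all its members can use and order in the same way. Let $P(\Gamma)$ consist of (1)–(5) and (7), the requirement that each group chooses one allowed piece, and (6) within groups only.

This program is monotone. Choosing the same piece relates two option variables by an increasing function. Given that they choose the same piece, (6) reads $\chi(b_j)\le a_{j'}$. Here $\chi(b)$ is the least value satisfying (6) in the range of $a_{j'}$ for the piece determined by $b$. We delete $b$ from its domain if no such value exists. The function $\chi$ is nondecreasing within each piece, and also across pieces by the order of the ranges.

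Call $\Gamma$ *correct* if $X$ is feasible for $P(\Gamma)$. The grouping into singletons is correct. Given a correct grouping with $g$ groups, we will either find the required solution or list $p^{O(p)}\log n$ groupings with $g-1$ groups, one of which is correct.

*Merging groups.* We make working copies of the allowed sets. A solution of $P(\Gamma)$ is *good* if it respects these copies and has value at least $L$. We perform rounds $r=g,g-1,\dots,1$. The invariant at the start of round $r$ is that no good solution uses more than $r$ pieces.

In round $r$, try every map from a perfect hash family that labels the pieces by $\{1,\dots,r\}$. For each, try every surjection $\tau$ from the groups onto the labels, and restrict each group $G$ to pieces labeled $\tau(G)$. By the invariant, a good solution of this restricted program uses exactly one piece of each label. Conversely, every good solution using exactly $r$ pieces survives one of these restrictions.

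If $r=g$ and a restricted program has a good solution, its groups use distinct pieces. It satisfies all of (6), and we return it.

If $r<g$, choose distinct groups $G,H$ with $\tau(G)=\tau(H)$. Use Proposition 5 to compute the set $C$ of pieces taken by $G$ in good solutions of the restricted program. In each such solution, $H$ takes the same piece.

The two groups order $C$ in the same way. Otherwise take good solutions for two pieces that they order differently. In both the minimum and the maximum of these solutions, $G$ and $H$ take different pieces. At least one of the two has value at least $L$. It is a good solution using more than $r$ pieces, contrary to the invariant.

If $C$ is nonempty, then $G$ and $H$ have the same color. We record the grouping obtained from the original $\Gamma$ by merging them, with allowed set $C$. At the end of the round, delete each computed set $C$ from the working set of its group $G$. This destroys all good solutions using exactly $r$ pieces and restores the invariant.

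If no solution is returned, then no good solution remains after the last round. In particular, $X$ was destroyed, so the piece of some group $G$ in $X$ belongs to a computed set $C$. The corresponding group $H$ has the same color and therefore uses the same piece in $X$. The grouping recorded for $C$ is correct.

Recursing on the recorded groupings gives a tree of depth less than $p$ and degree $p^{O(p)}\log n$. Each node makes $p^{O(p)}\log n$ calls to Proposition 5. □

The main result now follows.

**Theorem 3.** *On a word RAM, each of the following can be done deterministically in time $2^{O(p^2\log p)}e^p\,n^{1+o(1)}$:*

*(a) find a tiling with at most $p$ blocks and value $L(1,p)$;*

*(b) given $k,L\ge1$, with $p=\lceil L/k\rceil$, find an MCCB solution of value at least $L$ or report that none exists.*

**Proof.** For (a), take the tiling $M$ of Proposition 1 and use binary search on $L$. For (b), split the blocks of a solution into blocks with lengths in $[k,2k)$. If there are more than $p$, keep only $p$ of them. The resulting tiling $M$ has value at least $L$ and admissible lengths.

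In both cases Section 4 produces $2^{O(p^2\log p)}e^p(\log n)^{O(p)}$ programs, one of which has a solution with the value of $M$. Apply Proposition 6 to each. Finally, for every constant $c$,
$$(\log n)^{cp}\le2^{c^2p^2+(\log\log n)^2}=2^{O(p^2)}n^{o(1)}.\qquad\square$$

Part (a) solves unbalanced MCSP. That problem asks whether $L(1,p)$ equals the sum, over all letters, of the smaller of their two frequencies.

For general $k$, delete the blocks shorter than $k$ from the tiling in (a). The result has value at least $L(k,p)-p(k-1)$, which is the remaining entry of Table 1.

## 6. Conclusions

For strings with $e=n^{o(1)}$, the best tiling with a fixed number of blocks can be found in almost linear time. The same holds for the decision version of MCCB with bounded $L/k$. Both problems become W[1]-hard when $e$ may be as large as $n^\varepsilon$. Since $e\le n$, Theorem 1 also excludes time $f(p)e^{o(p/\log p)}n^{O(1)}$ under ETH. The exponent of $e$ in Theorem 3 is thus optimal up to a logarithmic factor under that hypothesis.

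The results are theoretical: the dependence on $p$ is large, and we have not implemented the algorithm. It remains open whether $2^{O(p^2\log p)}$ can be reduced to $p^{O(p)}$, and whether the hardness of Theorem 2 persists when the alphabet size and $e$ are both bounded.

## References

Alon, N., Yuster, R., Zwick, U., 1995. Color-coding. Journal of the ACM 42 (4), 844–856.

Banerjee, A., Gibney, D., Thankachan, S.V., 2024. Longest common substring with gaps and related problems. In: Proceedings of ESA.

Bulteau, L., Fertin, G., Komusiewicz, C., Rusu, I., 2013. A fixed-parameter algorithm for minimum common string partition with few duplications. In: Proceedings of WABI. arXiv:1307.7842.

Bulteau, L., Komusiewicz, C., 2014. Minimum common string partition parameterized by partition size is fixed-parameter tractable. In: Proceedings of SODA. arXiv:1305.0649.

Cai, L., Chan, S.M., Chan, S.O., 2006. Random separation: A new method for solving fixed-cardinality optimization problems. In: Proceedings of IWPEC.

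Damaschke, P., 2008. Minimum common string partition parameterized. In: Proceedings of WABI.

Gallo, G., Grigoriadis, M.D., Tarjan, R.E., 1989. A fast parametric maximum flow algorithm and applications. SIAM Journal on Computing 18 (1), 30–55.

Hochbaum, D.S., Naor, J., 1994. Simple and fast algorithms for linear and integer programs with two variables per inequality. SIAM Journal on Computing 23 (6), 1179–1192.

Jiang, M., 2010. On the parameterized complexity of some optimization problems related to multiple-interval graphs. Theoretical Computer Science 411, 4253–4262.

Lopresti, D., Tomkins, A., 1997. Block edit models for approximate string matching. Theoretical Computer Science 181, 159–179.

Marx, D., 2010. Can you beat treewidth? Theory of Computing 6, 85–112.

Mergen, S., Heuser, C., 2005. Carla: Uma técnica para comparação de cadeias de caracteres. In: I Escola Regional de Banco de Dados, pp. 55–70.

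Naor, M., Schulman, L.J., Srinivasan, A., 1995. Splitters and near-optimal derandomization. In: Proceedings of FOCS.

Ritt, M., Costa, A.M., Mergen, S., Orengo, V.M., 2009. An integer linear programming approach for approximate string comparison. European Journal of Operational Research 198, 706–714.

Tichy, W.F., 1984. The string-to-string correction problem with block moves. ACM Transactions on Computer Systems 2 (4), 309–321.

van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A., 2023. A deterministic almost-linear time algorithm for minimum-cost flow. In: Proceedings of FOCS.
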